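\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Holonomic Ideals and Exponential Space:\\
A Compression Theorem and the Complexity of Pfaffian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\pd#1{\partial_{#1}}
\def\Q{{\bf Q}}
\def\Sol{{\rm Sol}}
\def\QED{ Q.E.D. \par \bigbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

{\it Abstract}\/.
Suppose that a program running in exponential space prints a system of
linear partial differential equations with integer polynomial coefficients
in polynomially many variables.
We construct, in polynomial time, operators of total degree at most two in
one unknown which define the same $D$-module up to dummy variables.
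Conversely, a Pfaffian system of any ideal of finite rank in the Weyl algebra
over $\Q$ can be printed in exponential space.
It follows that deciding consistency, holonomicity, or the value of the
holonomic rank is EXPSPACE-complete.
Small rank does not help in the worst case.
Computing the Pfaffian system is EXPSPACE-hard for holonomic ideals of rank
one, and some of these ideals have no Pfaffian system of factored form
of less than doubly exponential size.
\bigbreak

\section{Introduction}
Let $D_n=\Q\langle x_1,\ldots,x_n,\pd{1},\ldots,\pd{n}\rangle$ be the Weyl
algebra and let $R_n=\Q(x)\otimes_{\Q[x]}D_n$ be the ring of differential
operators with rational coefficients.
The {\it degree} of $x^\alpha\partial^\beta$ is $|\alpha|+|\beta|$, and we
call an operator {\it quadratic} if its degree is at most two.
A left ideal $I\subset D_n$ is {\it consistent} if $I\neq D_n$, and
{\it holonomic} if $D_n/I$ is zero or has dimension $n$.
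Its {\it holonomic rank} is $\dim_{\Q(x)}R_n/R_nI$, which is finite for
holonomic $I$ \cite{sst}.
When the rank is finite, a basis $F$ of $R_n/R_nI$ satisfies a
{\it Pfaffian system}
\begin{equation}\label{eq:pfaffian}
 \pd{i}F=H_iF\qquad(1\leq i\leq n)
\end{equation}
with matrices $H_i$ of rational functions.
Our subject is the passage from generators of $I$ to (\ref{eq:pfaffian}).

This passage is the central symbolic computation in the holonomic gradient
descent (HGD) of \cite{n3ost2}.
To find a maximum likelihood estimate (MLE), the HGD first finds an ideal
which annihilates the normalizing constant, next converts it to
(\ref{eq:pfaffian}), and then integrates (\ref{eq:pfaffian}) numerically.
For the Fisher--Bingham distribution on the $d$-dimensional sphere, the
Gr\"obner basis computation for the conversion was out of reach already at
$d=3$.
Koyama, Nakayama, Nishiyama and Takayama \cite{knnt} carried it out by hand
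for all $d$.
They kept $H_i$ in {\it factored form}, as a sum of products of polynomial
matrices and their inverses, and their factors have size polynomial in $d$.
The rank is only $2d+2$ \cite{knnt-rank}.
They remark that other problems will call for shortcuts of their own.
This raises two questions.
Does small rank guarantee that a shortcut exists?
More generally, which Pfaffian systems can come from a short list of
operators?

The known general results are mostly upper bounds.
Grigoriev \cite{grigoriev} bounded the rank by a doubly exponential function
of $n$.
Chistov and Grigoriev \cite{cg} and Aschenbrenner and Leykin \cite{al} did
the same for the degrees of Gr\"obner bases, and \cite{al} asks whether
holonomicity or finite rank permits a singly exponential bound.
The theorem of Mayr and Meyer \cite{mm}, applied to operators with constant
coefficients, shows that ideal membership in $D_n$ is EXPSPACE-hard.
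It does not settle our questions, because a holonomic ideal with constant
coefficients is a polynomial ideal with finitely many zeros, and such ideals
can be recognized and handled in singly exponential time \cite{dfgs}.
The lower bound for detecting the inconsistency of linear systems in
\cite{gko} also comes from constant coefficients and is singly exponential.
In another direction, Denef and Lipshitz \cite{dl} proved that the existence
of a power series solution at a prescribed point is undecidable.
The problems studied here are decidable by Gr\"obner bases.

In this paper, we answer both questions.
Our main result, Theorem \ref{th:main}, is a compression theorem.
If a program prints a linear system in polynomially many variables using
exponential space, then the printed system may have doubly exponentially many
unknowns and equations, of doubly exponential degree.
We replace it in polynomial time by quadratic equations for one unknown,
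without changing its $D$-module except for dummy variables.
Together with a converse, this shows that the Pfaffian systems of ideals
written in polynomial time are exactly those written in exponential space,
up to gauge transformations and dummy variables (Theorem \ref{th:equiv}).
We deduce that consistency, holonomicity and the holonomic rank are
EXPSPACE-complete (Corollary \ref{cor:complete}).
We also show that rank one guarantees neither an efficient conversion
(Example \ref{ex:mle}) nor a small factored form
(Theorem \ref{th:factored}).
These lower bounds concern the worst case; the ideals are constructed for the
purpose.

Some of our ideas have classical models.
Simulating counter machines with a bound obtained by repeated squaring is the
strategy of Lipton \cite{lipton} and of \cite{mm}.
Merging several recursive calls into one is a device familiar from
\cite{fr}.
The converse combines the bounds of \cite{al} with the method used by
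K\"uhnle and Mayr \cite{km} for polynomial rings.
What we add is a realization of squaring, merging and machine steps by
differential equations which determine every auxiliary unknown uniquely.
This is why we control the whole module, and not just the membership of one
element in an ideal.

\section{Systems with Dummy Variables}
\label{sec:dummy}

A {\it system} $\Sigma$ over $D_\ell$ is a finite set of equations
$$ \sum_{j=0}^{\nu-1}P_{ij}u_j=0\qquad(0\leq i<\mu),\qquad P_{ij}\in D_\ell, $$
where $\nu\geq1$.
We identify it with the matrix $P$.
Let $M_\Sigma=M_P$ be the left module with generators $u_j$ and these
relations.
For a left $D_\ell$-module $V$, the set of solutions in $V$ is
$\Sol(\Sigma,V)={\rm Hom}(M_\Sigma,V)$.

Let $z=(x_{\ell+1},\ldots,x_n)$ be further variables.
For a $D_\ell$-module $M$, the space $M[z]=M\otimes_\Q\Q[z]$ is a
$D_n$-module.
The module $M_\Sigma[z]$ is defined by $\Sigma$ together with the equations
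$\pd{i}u_j=0$ for $i>\ell$, so we call $z$ {\it dummy variables}.
The module $M[z]$ is zero, or holonomic, exactly when $M$ is, and the two
modules have the same rank.

We fix a format for matrices over $D_\ell$ with integer coefficients.
We write $\mu$ and $\nu$, followed by a list of records
$(i,j,b,\alpha,\beta,\pm)$, with all integers in unary.
Such a record contributes the term $\pm2^bx^\alpha\partial^\beta$ to $P_{ij}$.
This amounts to binary coefficients and unary exponents.
A Turing machine {\it prints} an object if it writes it on a write-only
output tape and halts.
As usual, the output tape does not count as space.

\begin{theorem}\label{th:main}
For every Turing machine ${\cal T}$, there are a constant $C$ and an
algorithm with the following property.
Given a word $w$ and integers $\ell,k\geq1$, the algorithm runs in time
polynomial in $|w|+\ell+k$ and outputs quadratic operators with coefficients
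in $\{0,\pm1,\pm2\}$, which generate a left ideal $I\subset D_n$ with
$$ \ell<n\leq C\bigl(k+\ell(|w|+\ell)\bigr). $$
If ${\cal T}$ on input $w$ prints a matrix $P$ over $D_\ell$ using at most
$2^k$ cells, then
\begin{equation}\label{eq:main}
  D_n/I\;\simeq\;M_P[z],\qquad z=(x_{\ell+1},\ldots,x_n).
\end{equation}
Moreover, the class of $1$ corresponds to an element of $M_P[z]$ whose value
at $z^*=(1,0,\ldots,0)$ is the generator $u_0$.
\end{theorem}

In analytic terms, the solutions $Z(x,z)$ of $I$ are polynomials in $z$ and
correspond bijectively to the solutions $u(x)$ of $Pu=0$, with
$Z(x,z^*)=u_0(x)$.

The proof will be completed in Section \ref{sec:machine}.
We begin with three elementary lemmas.
For a $D_n$-module $V$ and a set $z$ of variables, let $V^z$ be the set of
elements killed by the derivations in these variables.
It is a module over the Weyl algebra of the remaining variables.
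The first lemma is a form of Kashiwara's equivalence.

\begin{lemma}\label{lem:taylor}
The natural map $V^z[z]\rightarrow V$ is injective.
An element of $V$ is killed by the $N$-th power of each derivation in $z$
if and only if it is a polynomial in $V^z[z]$ of degree less than $N$ in
each variable.
\end{lemma}

{\it Proof}\/.
Let $z$ be a single variable.
If $\sum_{j\leq m}z^jv_j=0$ with $v_j\in V^z$, then applying $\pd{z}^m$ gives
$v_m=0$.
This proves injectivity.
If $\pd{z}^Nv=0$, then $v'=\pd{z}^{N-1}v/(N-1)!$ lies in $V^z$, and
$\pd{z}^{N-1}$ kills $v-z^{N-1}v'$.
Induction on $N$ shows that $v$ is a polynomial of degree less than $N$.
The converse is clear.
For several variables we expand in one at a time.
By injectivity, an operator in the other variables which kills $v$ kills
each of its coefficients.
\QED

Let $\Sigma$ be a system in the variables $x$, and $\Sigma'$ a system in the
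variables $(x,z)$.
We say that $\Sigma'$ {\it extends} $\Sigma$ if
$M_{\Sigma'}\simeq M_\Sigma[z]$.
This relation is transitive.

\begin{lemma}\label{lem:yoneda}
Suppose that a fixed matrix of differential operators in $(x,z)$ defines a
bijection $\Sol(\Sigma,V^z)\rightarrow\Sol(\Sigma',V)$ for every module $V$
over the Weyl algebra of $(x,z)$.
Then $\Sigma'$ extends $\Sigma$, and this matrix expresses the images of the
generators of $M_{\Sigma'}$ in terms of the generators of $M_\Sigma$.
\end{lemma}

{\it Proof}\/.
We have $\Sol(\Sigma,V^z)={\rm Hom}(M_\Sigma[z],V)$, and the bijection is
natural in $V$.
The assertion is Yoneda's lemma.
\QED

We call an equation {\it short} if its coefficients $P_{ij}$ have degree at
most one.

\begin{lemma}\label{lem:scalar}
A system $\sum_jP_{ij}u_j=0$ of short equations is extended by the system for
one unknown $Z$ given by the quadratic operators
\begin{equation}\label{eq:scalar}
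 \pd{\xi_j}\pd{\xi_{j'}}\ \ (\mbox{all }j,j'),\qquad
 \sum_j\xi_j\pd{\xi_j}-1,\qquad
 \sum_jP_{ij}\pd{\xi_j}\ \ (\mbox{all }i).
\end{equation}
Here there is one new variable $\xi_j$ for each unknown $u_j$, and
$Z=\sum_j\xi_ju_j$.
\end{lemma}

{\it Proof}\/.
The first operators say that $u_j=\pd{\xi_j}Z$ lies in $V^\xi$.
The second says that $Z=\sum_j\xi_ju_j$, and the last ones say that $Pu=0$.
Conversely, $u_j\in V^\xi$ and $Z=\sum_j\xi_ju_j$ imply $\pd{\xi_j}Z=u_j$.
Hence Lemma \ref{lem:yoneda} applies.
\QED

\section{Short Equations for Large Powers}
\label{sec:power}

A {\it power equation} is an equation $v=T^Nu$, where $u$ and $v$ are
unknowns and $T$ is an operator.
We will replace power equations with $N=2^{2^\kappa}$ by short equations, at
the price of $O(\kappa)$ variables.
The smallest case shows the mechanism.

\begin{example}\rm
Let $T$, $u$ and $v$ be independent of a new variable $z$, and consider
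$$ \pd{z}^2g=0,\qquad g-zT^2g=u-z^2v. $$
The first equation gives $g=g_0+zg_1$.
The coefficients of $1,z,z^2$ in the second give
$g_0=u$, $g_1=T^2g_0$ and $v=T^2g_1$.
Thus $g$ exists exactly when $v=T^4u$, and it is then unique.
Only the squares of $\pd{z}$, $T$ and $z$ were used.
\end{example}

\begin{proposition}\label{prop:power}
Let $N=2^{2^\kappa}$.
Let $\Sigma$ consist of short equations and of $r\geq1$ equations of the form
$\pd{i}^Nu_j=0$.
Then $\Sigma$ is extended by a system of short equations with $O(r+\kappa)$
new variables and $O(r+\kappa)$ new unknowns.
The old unknowns keep their values, and the new equations have coefficients
$0,\pm1$.
The construction takes time polynomial in $r$, $\kappa$, the numbers of
variables and unknowns, and the length of the given short equations.
\end{proposition}

{\it Proof}\/.
We say that $T$ has {\it cost} at most $m$ if it is the last term of a
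sequence $T_0=1,T_1,\ldots,T_{m'}$ with $m'\leq m$, in which each term after
$T_0$ is either the sum of two earlier terms with different indices, or an
earlier term multiplied on the left by a variable or a derivation.
We store operators as such sequences and never expand them.
We add an unknown $o$ with the equation $o=0$, so that $\pd{i}^Nu_j=0$
becomes a power equation of cost $1$.
We use two operations.

{\it Merging}\/.
Suppose that the system contains the power equations $v_i=S_i^Lu_i$,
$1\leq i\leq p$, with a common exponent $L$ and costs $m_i$.
Take new variables $s_1,\ldots,s_p$, and require that every $\pd{s_i}$ kill
every old unknown.
Take new unknowns $u,v$, and replace the $p$ equations by
\begin{equation}\label{eq:merge}
 u=\sum_is_iu_i,\qquad v=\sum_is_iv_i,\qquad
 v=T^Lu,\quad\mbox{where } T=\sum_is_i\pd{s_i}S_i .
\end{equation}
For $a_i\in V^s$ we have $T\sum_is_ia_i=\sum_is_iS_ia_i$, and $S_ia_i$ lies
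in $V^s$ again.
So the last equation of (\ref{eq:merge}) reads
$\sum_is_i(v_i-S_i^Lu_i)=0$.
By Lemma \ref{lem:taylor}, it is equivalent to the $p$ old equations.
By Lemma \ref{lem:yoneda}, the new system extends the old one.
The cost of $T$ is at most $\sum_i(m_i+3)$.

{\it Taking a square root}\/.
Suppose that the system contains $v=T^{L^2}u$.
Take one new variable $z$, and require that $\pd{z}$ kill every old unknown.
Take new unknowns $g,a,b$, and replace the power equation by
\begin{equation}\label{eq:root}
 o=\pd{z}^Lg,\qquad a=T^Lg,\qquad b=z^Lv,\qquad g-za=u-b.
\end{equation}
By Lemma \ref{lem:taylor}, the first equation means that
$g=\sum_{j<L}z^jg_j$ with $g_j\in V^z$.
Since $T$ commutes with $z$ and $\pd{z}$, the last equation becomes
$$ g_0+\sum_{j=1}^{L-1}z^j(g_j-T^Lg_{j-1})-z^LT^Lg_{L-1}=u-z^Lv. $$
It holds if and only if $g_j=T^{Lj}u$ for all $j<L$ and $v=T^{L^2}u$.
Thus each solution of the old system in $V^z$ gives exactly one solution of
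the new system in $V$, and all solutions arise in this way.
Lemma \ref{lem:yoneda} applies again.

We first merge the $r$ given equations into one, of cost at most $4r$.
We then repeat the following round $\kappa$ times: take a square root, and
merge the three power equations in (\ref{eq:root}).
A round adds four variables and five unknowns, and raises the cost by at
most $11$.
At the end there is a single power equation $v=T^2u$, and $T$ has cost at
most $4r+11\kappa$.
We introduce unknowns for $T_ju$ and $T_j(Tu)$, where $T_j$ runs over the
sequence for $T$.
Each of them is defined from earlier ones by a short equation, and
$v=T^2u$ becomes an equality of two unknowns.
The bounds follow by adding up these steps.
\QED

\section{Differential Equations for a Counter Machine}
\label{sec:machine}

A {\it counter machine} has counters $1,\ldots,c$, which hold nonnegative
integers, and a finite set $Q$ of states with an initial state $q_0$.
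Each state $p$ carries one of the following instructions.
\begin{enumerate}
\item {\it Increment}\/: add one to the counter $i(p)$ and go to the state
$p'$.
\item {\it Test}\/: if the counter $i(p)$ is zero, go to $p'$; otherwise
subtract one from it and go to $p''$.
\item {\it Halt}\/.
\end{enumerate}
The run on input $j$ starts with $j$ in the counter $1$ and zero in the others.

To produce operators, we distinguish two states $q_+,q_-$ and $2\ell+2$
counters, whose contents are denoted by
$\rho,b,\alpha_1,\ldots,\alpha_\ell,\beta_1,\ldots,\beta_\ell$.
Each time the machine is in the state $q_\pm$, we say that it {\it emits} the
term $\pm2^bx^\alpha\partial^\beta$ in the row $\rho$.
The machine {\it generates} a $\mu\times\nu$ matrix $P$ {\it within} $N$ if
it halts on every input and satisfies two conditions.
\begin{itemize}
\item On an input $j<\nu$, it emits terms only in the rows $i<\mu$, and those
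in the row $i$ add up to $P_{ij}$.
The run has fewer than $N$ steps, and all counters stay below $N$.
\item On an input $j\geq\nu$, it emits only the term $+1$, once, in the row
$\mu+j$.
\end{itemize}

\begin{lemma}\label{lem:counter}
Fix a Turing machine ${\cal T}$.
From $w,\ell,k$ we can construct, in time polynomial in $|w|+\ell+k$, a
counter machine with $c=O(\ell)$ and $|Q|=O(|w|+\ell)$, and an integer
$\kappa=k+|w|+\ell+O(1)$, with the following property.
If ${\cal T}$ on input $w$ prints a matrix $P$ over $D_\ell$ using at most
$2^k$ cells, then the counter machine generates $P$ within $2^{2^\kappa}$.
\end{lemma}

This is the classical simulation of Turing machines by counters.
The details are in the Appendix.

We now write equations which run a counter machine on all inputs at once,
giving the weight $u_j$ to the run on input $j$.
Take new variables $y=(y_0,y_1,\ldots,y_c)$.
The exponent of $y_0$ will record the time, and the exponent of $y_i$ the
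content of the counter $i$.
Let $y_\rho$ be the variable of the row counter.
List the other $c$ variables as $\eta_1,\ldots,\eta_c$, and attach an operator
$T_i\in D_\ell$ to each, as follows.
First come the variables of $\beta_1,\ldots,\beta_\ell$, with the operators
$\pd{1},\ldots,\pd{\ell}$.
Next come those of $\alpha_1,\ldots,\alpha_\ell$, with $x_1,\ldots,x_\ell$.
Then comes the variable of $b$, with the constant $2$.
The remaining variables, including $y_0$, get the constant $1$.

The unknowns are $U$; $e_q$ and $f_q$ for all states $q$; $e'_p$ and $e''_p$
for all test states $p$; and $g_1,\ldots,g_c,h_0,\ldots,h_c$.
The equations are
\begin{align}
&\pd{y_i}^N X=0\qquad(\mbox{every unknown }X,\ 0\leq i\leq c),
 \label{eq:m1}\\
&\pd{y_i}U=0\qquad(i\neq1), \label{eq:m2}\\
&e_p=e'_p+y_{i(p)}e''_p,\qquad \pd{y_{i(p)}}e'_p=0
 \qquad(p\mbox{ a test state}), \label{eq:m3}\\
&f_q=\sum_{\substack{p\ {\rm increment}\\ p'=q}}y_{i(p)}e_p
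    +\sum_{\substack{p\ {\rm test}\\ p'=q}}e'_p
    +\sum_{\substack{p\ {\rm test}\\ p''=q}}e''_p\qquad(q\in Q),
 \label{eq:m4}\\
&e_q=\delta_{q,q_0}U+y_0f_q\qquad(q\in Q), \label{eq:m5}\\
&h_0=e_{q_+}-e_{q_-}, \label{eq:m6}\\
&h_{i-1}=h_i+(\eta_i-T_i)g_i,\qquad\pd{\eta_i}h_i=0
 \qquad(1\leq i\leq c), \label{eq:m7}\\
&h_c=0. \label{eq:m8}
\end{align}
All of them except (\ref{eq:m1}) are short.

\begin{proposition}\label{prop:machine}
If the counter machine generates $P$ within $N$, then the system
{\rm (\ref{eq:m1})--(\ref{eq:m8})} extends the system $Pu=0$, with
$U=\sum_{j<\nu}y_1^ju_j$.
\end{proposition}

{\it Proof}\/.
Let $V$ be a module over the Weyl algebra of $(x,y)$, and put $W=V^y$.
Consider a solution in $V$.
By (\ref{eq:m1}) and Lemma \ref{lem:taylor}, all unknowns are polynomials in
$W[y]$, so we may compare coefficients.
By (\ref{eq:m2}), we have $U=\sum_{j<N}y_1^ju_j$ with $u_j\in W$.

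Let $q(j,\tau)$ and $a(j,\tau)\in{\bf Z}_{\geq0}^c$ be the state and the
counters at time $\tau$ in the run on input $j$.
They are defined up to and including the time of halting.
We claim that
\begin{equation}\label{eq:trace}
 e_q=\sum_{j<N}\ \sum_{\tau:\ q(j,\tau)=q}
      y_0^\tau\,y_1^{a_1(j,\tau)}\cdots y_c^{a_c(j,\tau)}\,u_j .
\end{equation}
The coefficients of $y_0^0$ agree by (\ref{eq:m5}).
Suppose that those of $y_0^\tau$ agree for all states.
By (\ref{eq:m3}), $e'_p$ is the part of $e_p$ free of $y_{i(p)}$, and $e''_p$
is the rest divided by $y_{i(p)}$.
Hence the coefficient of $y_0^\tau$ in (\ref{eq:m4}) is obtained by
performing one step on each configuration at time $\tau$ and collecting those
which arrive at $q$.
By (\ref{eq:m5}), it is the coefficient of $y_0^{\tau+1}$ in $e_q$.
This proves (\ref{eq:trace}) by induction.

The operator $T_i$ acts on $W$ and commutes with $y$.
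Equation (\ref{eq:m7}) is therefore a division by the monic polynomial
$\eta_i-T_i$, and its quotient and remainder are unique.
Explicitly, if $h_{i-1}=\sum_a\eta_i^av_a$ with $v_a$ free of $\eta_i$, then
\begin{equation}\label{eq:division}
 h_i=\sum_aT_i^av_a,\qquad
 g_i=\sum_a\sum_{a'<a}\eta_i^{a'}T_i^{a-1-a'}v_a .
\end{equation}
So $h_c$ arises from $h_0$ by substituting $T_1,\ldots,T_c$ in turn.
The derivations are substituted before the variables $x_i$.
A term of (\ref{eq:trace}) with $q=q_\pm$ thus contributes
$\pm y_\rho^{\,i}2^bx^\alpha\partial^\beta u_j$, where $i$ is the row in which
it is emitted.
We obtain
\begin{equation}\label{eq:output}
 h_c=\sum_{i<\mu}y_\rho^{\,i}\sum_{j<\nu}P_{ij}u_j
     +\sum_{\nu\leq j<N}y_\rho^{\,\mu+j}u_j .
\end{equation}
By (\ref{eq:m8}), we have $u_j=0$ for $j\geq\nu$, and
$u=(u_0,\ldots,u_{\nu-1})$ satisfies $Pu=0$.
We have also seen that $u$ determines all unknowns.

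Conversely, let $u\in W^\nu$ satisfy $Pu=0$, and put $u_j=0$ for $j\geq\nu$.
Put $U=\sum_{j<\nu}y_1^ju_j$, define $e_q$ by (\ref{eq:trace}), and define the
other unknowns by (\ref{eq:m3}), (\ref{eq:m4}), (\ref{eq:m6}) and
(\ref{eq:division}).
The computations above give (\ref{eq:m2})--(\ref{eq:m8}).
Only inputs $j<\nu$ contribute, so $U$ and the $e_q$ have degree less than
$N$ in every $y_i$.
This bound passes to $e'_p$ and $e''_p$ by (\ref{eq:m3}), to $f_q$ by
(\ref{eq:m5}), and to $g_i$ and $h_i$ by (\ref{eq:m6}) and
(\ref{eq:division}).
Hence (\ref{eq:m1}) holds.
Each unknown is obtained from $u$ by operators which do not depend on $V$,
and Lemma \ref{lem:yoneda} finishes the proof.
\QED

We can now state the algorithm of Theorem \ref{th:main}.

\begin{algorithm}\label{alg:compress}\rm
Input: $w,\ell,k$.
\begin{enumerate}
\item Construct the counter machine and the integer $\kappa$ of Lemma
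\ref{lem:counter}.
\item Write (\ref{eq:m1})--(\ref{eq:m8}), keeping $N=2^{2^\kappa}$ as a symbol.
\item Replace (\ref{eq:m1}) by short equations using Proposition
\ref{prop:power}.
\item Output the operators (\ref{eq:scalar}) of the resulting system.
Number the variables so that $x_{\ell+1}$ is the variable $\xi$ attached to
$U$.
\end{enumerate}
\end{algorithm}

{\it Proof of Theorem \ref{th:main}}\/.
Step 2 uses $O(\ell)$ variables and $O(|w|+\ell)$ unknowns, so
(\ref{eq:m1}) consists of $r=O(\ell(|w|+\ell))$ equations.
After step 3 there are $O(r+\kappa)$ variables and unknowns, and step 4 adds
one variable for each unknown.
This gives the bound on $n$.
Every step takes polynomial time, and the only coefficient other than
$0,\pm1$ comes from the operator $T_i=2$ in (\ref{eq:m7}).
Proposition \ref{prop:machine}, Proposition \ref{prop:power} and Lemma
\ref{lem:scalar} give (\ref{eq:main}).
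The class of $1$ corresponds to $\sum_X\xi_XX$, where $X$ runs over the
unknowns after step 3.
Its value at $z^*$ is the value of $U$ at $y_1=0$, which is $u_0$.
\QED

\section{Pfaffian Systems in Exponential Space}
\label{sec:upper}

We turn to the converse, for which we use two known results.
The first is \cite[Theorem 0.1 and Corollary 0.3]{al}, specialized to the
Weyl algebra.
Let $I\subset D_n$ be generated by $f_1,\ldots,f_s$ of degree at most
$\delta$, where $\delta\geq2$, and put
$$ \Delta=\bigl\lceil 2(\delta^2/2+\delta)^{2^{2n-1}}\bigr\rceil . $$
Then, for every monomial order, $I$ has a Gr\"obner basis of degree at most
$\Delta$.
Moreover, every $f\in I$ can be written as $\sum a_if_i$ with
$\deg a_i\leq\deg f+\Delta$.

The second result is that the rank and the determinant of an integer matrix
given by $B$ bits can be computed in space $(\log B)^{O(1)}$
\cite{bgh}, \cite{borodin}.
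The same bound then holds for selecting a maximal set of independent rows or
columns, by comparing ranks, and for finding a nonzero integer vector in the
kernel, by Cramer's rule.
As in \cite{km}, a large matrix need not be stored, since each of its bits
can be recomputed when it is requested.

\begin{theorem}\label{th:upper}
Let $I\subset D_n$ be given by generators with integer coefficients, of total
length $\lambda$.
In space $2^{O(n)}\lambda^{O(1)}$ we can decide whether $I$ is consistent,
decide whether it is holonomic, and compute its holonomic rank.
If the rank is finite, we can print in the same space a Pfaffian system of
$I$ in the factored form $\pd{i}F=A_i^{-1}B_iF$, where $A_i$ and $B_i$ are
matrices over ${\bf Z}[x]$.
\end{theorem}

{\it Proof}\/.
Let $V_e$ be the $\Q$-span of the operators $x^\alpha\partial^\beta f_i$ with
$|\alpha|+|\beta|\leq e+\Delta$.
It is contained in $I$ and contains all elements of $I$ of degree at most $e$.
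We will only use values of $e$ with $\log e\leq2^{O(n)}\log\delta$.
The coefficient matrix of the spanning operators then has $B$ bits, where
$\log B\leq2^{O(n)}\lambda^{O(1)}$.
Its entries are computed by the Leibniz rule in space
$2^{O(n)}\lambda^{O(1)}$.
Hence two tasks can be done in the asserted space.
\begin{itemize}
\item[(a)] Decide whether a monomial $m$ is the leading monomial of an
element of $V_e$.
This holds exactly when the columns of the monomials $\succeq m$ have larger
rank than the columns of the monomials $\succ m$.
\item[(b)] Given a test, running in the same space, for a set of allowed
monomials, print a nonzero element of $V_e$ with integer coefficients which
involves only these monomials, if there is one.
To do this, select a basis of rows and take a linear relation among their
restrictions to the other columns.
\end{itemize}
For a monomial order, let $E$ be the set of those leading monomials of
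elements of $V_\Delta$ which have degree at most $\Delta$.
It generates the initial monomial ideal of $I$, and we can run through it
by (a).

First take the degree lexicographic order.
We have $I=D_n$ if and only if $1\in E$.
Otherwise the dimension of $D_n/I$ is that of the commutative monomial ideal
generated by $E$.
This is the largest size of a subset of $\{x_1,\ldots,\pd{n}\}$ which
contains the support of no element of $E$.
So we can decide holonomicity.

Next compare monomials $x^\alpha\partial^\beta$ first by $\beta$ and then by
$\alpha$, using the degree lexicographic order for each.
Let $S$ be the set of $\beta$ such that $\partial^\beta$ is not divisible by
the $\partial$-part of any element of $E$.
Every nonzero element of $R_nI$ has a left multiple by a nonzero polynomial
which lies in $I$.
It follows that $F=(\partial^\beta)_{\beta\in S}$ is a basis of $R_n/R_nI$.
The set $S$ is finite if and only if it contains the exponent of none of
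$\pd{1}^\Delta,\ldots,\pd{n}^\Delta$.
In that case $S\subset[0,\Delta)^n$, and we count its elements.

Suppose that $S$ is finite.
Let $\beta\in S$ and $\partial^{\beta'}=\pd{i}\partial^\beta$.
If $\beta'\in S$, the corresponding row of the Pfaffian system is evident.
Otherwise $\beta'$ belongs to
$\Gamma=\{\gamma\notin S:|\gamma|\leq n\Delta\}$.
For each $\gamma\in\Gamma$, multiply a suitable element of a Gr\"obner basis
of degree at most $\Delta$ on the left by a monomial in $\partial$, to get
$g_\gamma\in I$ with leading $\partial$-exponent $\gamma$.
The coefficients of $g_\gamma$ are polynomials in $x$ of degree at most
$\Delta$, and its $\partial$-exponents lie in $S\cup\Gamma$.
The coefficients at the exponents in $\Gamma$ form a triangular matrix with
nonzero diagonal.
Multiplying by its adjugate, we obtain
\begin{equation}\label{eq:row}
 a(x)\partial^{\beta'}-\sum_{\gamma\in S}b_\gamma(x)\partial^\gamma\in I,
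 \qquad a\neq0,
\end{equation}
of degree at most $e=\Delta(n\Delta+1)^n+n\Delta$.
By (b), we can print a nonzero element of $V_e$ with $\partial$-exponents in
$S\cup\{\beta'\}$.
It has the form (\ref{eq:row}) with $a\neq0$, because $F$ is a basis.
We take $a$ as the entry of a diagonal matrix $A_i$ at $\beta$, and
$(b_\gamma)$ as the corresponding row of $B_i$.
\QED

Call two Pfaffian systems {\it stably equivalent} if, after dummy variables
have been added to them, they differ by a change of the basis $F$ over the
field of rational functions.
As usual, exponential space means space $2^{p(|w|)}$ on input $w$, for a
polynomial $p$.

\begin{theorem}\label{th:equiv}
Let $(\Pi_w)$ be a family of integrable Pfaffian systems with rational
function coefficients over $\Q$, indexed by the binary words $w$.
The following conditions are equivalent.
\begin{enumerate}
\item A machine using exponential space prints, on input $w$, a Pfaffian
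system $\pd{i}F=A_i^{-1}B_iF$ in $|w|^{O(1)}$ variables which is stably
equivalent to $\Pi_w$.
\item A machine using polynomial time prints, on input $w$, generators of an
ideal of finite rank whose Pfaffian system is stably equivalent to $\Pi_w$.
\item Condition 2 holds with quadratic generators.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
Clearly 3 implies 2, and 2 implies 1 by Theorem \ref{th:upper}.
Assume 1.
By adding dummy variables, we may suppose that the number $\ell$ of variables
is a fixed polynomial in $|w|$.
Let ${\cal T}$ print the matrix $P$ of the equations
$A_i\pd{i}u-B_iu=0$, or of the equation $u_0=0$ if the rank is zero.
Apply Theorem \ref{th:main}, with $k$ a polynomial in $|w|$.
Tensoring (\ref{eq:main}) with $R_n$ gives 3.
\QED

\section{Complexity of the Holonomic Gradient Descent}
\label{sec:complexity}

Theorem \ref{th:main} makes it hard to distinguish any two given modules.
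We write EXPSPACE for the class of languages decidable in exponential space.
Hardness refers to polynomial time many-one reductions.

\begin{theorem}\label{th:hard}
Let $M_0$ and $M_1$ be finitely generated $D_\ell$-modules.
Consider a question on left ideals $I\subset D_n$ whose answer is yes whenever
$D_n/I\simeq M_1[z]$, and no whenever $D_n/I\simeq M_0[z]$.
\begin{enumerate}
\item The question is EXPSPACE-hard, even if $I$ has quadratic generators with
coefficients in $\{0,\pm1,\pm2\}$ and is promised to be of one of these two
kinds.
\item There is $\varepsilon>0$ such that every Turing machine which answers it
on these ideals uses, for infinitely many $n$, more than $2^{\varepsilon n}$
cells on an input with $n$ variables and length $n^{O(1)}$.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
Since $D_\ell$ is Noetherian, $M_0$ and $M_1$ are defined by finite matrices,
which we may take with integer coefficients.
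Let a language ${\cal L}$ be decidable in space $2^{p(|w|)}$.
Let ${\cal T}$ decide whether $w\in{\cal L}$, and then print the matrix of
$M_1$ if so and the matrix of $M_0$ if not.
Algorithm \ref{alg:compress} with $k=p(|w|)$ reduces ${\cal L}$ to our
question.
This proves 1.

By the space hierarchy theorem, some ${\cal L}$ is decidable in space
$2^{|w|}$ but not in space $O(2^{|w|/2})$.
For this language the reduction has $n\leq C'|w|$ with a constant $C'$, and
we can arrange $n\geq|w|$ by adding dummy variables.
If 2 failed for $\varepsilon=1/(2C')$, we could decide ${\cal L}$ in space
$O(2^{|w|/2})$.
\QED

\begin{corollary}\label{cor:complete}
For a left ideal of $D_n$ given by generators, each of the following problems
is EXPSPACE-complete, and remains so for quadratic generators.
\begin{enumerate}
\item Is the ideal consistent?
\item Is the ideal holonomic?
\item Is its holonomic rank equal to $r$? Here $r\geq0$ is any fixed integer.
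\end{enumerate}
Problem 1 is hard even for holonomic ideals of rank at most one, and problem 3
even for holonomic ideals of rank $r$ or $r+1$.
\end{corollary}

{\it Proof}\/.
Theorem \ref{th:upper} puts the problems in EXPSPACE.
For hardness, apply Theorem \ref{th:hard} with $\ell=1$ and with
$(M_1,M_0)$ equal to $(\Q[x],0)$, $(\Q[x],D_1)$ and
$(\Q[x]^r,\Q[x]^{r+1})$, respectively.
\QED

\begin{remark}\rm
The degree two cannot be lowered in problems 1 and 2.
Suppose that the generators have degree at most one.
If their span contains a nonzero constant, or if two of them do not commute,
then $I=D_n$.
Otherwise an affine symplectic change of $(x,\partial)$ turns a basis of
their span into $\pd{1},\ldots,\pd{m}$.
Then $I$ is consistent, and it is holonomic exactly when $m=n$.
These conditions are checked in polynomial time.
\end{remark}

In a statistical application, consistency is automatic and the rank is often
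known in advance.
The next example shows that the difficulty remains.

\begin{example}\label{ex:mle}\rm
For $\sigma=\pm1$, the unnormalized density
$\exp(\theta t-(t-\sigma)^2/2)$ on ${\bf R}$ has the normalizing constant
$$ Z_\sigma(\theta)=\sqrt{2\pi}\exp(\sigma\theta+\theta^2/2), $$
which is annihilated by $\pd{\theta}-\theta-\sigma$.
For the single observation $t=0$, the likelihood is
$e^{-1/2}/Z_\sigma(\theta)$, and the MLE is $-\sigma$.
Use the two operators $\pd{\theta}-\theta\mp1$ as the matrices in the proof
of Theorem \ref{th:hard}.
We obtain holonomic ideals of rank one with quadratic generators, whose
solutions restrict on the line $z=z^*$ to the multiples of $Z_\sigma$.
The initial value $Z_\sigma(0)=\sqrt{2\pi}$ does not depend on $\sigma$.
In the basis $F=1$, the Pfaffian system has no pole on this line, and its
$\theta$-component at $\theta=0$ equals $\sigma$.
Hence, given the ideal, the initial value and the observation, it is
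EXPSPACE-hard to evaluate the Pfaffian system at the starting point, to choose
the direction of the first step of the HGD, or to find the sign of the MLE.
\end{example}

A problem that is hard to solve might still have a compact answer.
We exclude this for factored forms.
We allow any sum of products of matrices over ${\bf C}[x_1,\ldots,x_n]$ and
inverses of such matrices.
The factors may be larger than the rank, and those which are not inverted may
be rectangular.
The {\it size} of the expression is the sum, over all factors, of the number
of rows times the largest degree of an entry before inversion.
The expressions in \cite[Theorem 1]{knnt} have size polynomial in the
dimension of the sphere.

\begin{theorem}\label{th:factored}
There is $\varepsilon>0$ such that, for all large $n$, some holonomic ideal
$I\subset D_n$ of rank one, generated by quadratic operators with coefficients
in $\{0,\pm1,\pm2\}$, has the following property.
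For every basis $F$ of $R_n/R_nI$, every factored form of $H_1$ has size at
least $2^{2^{\varepsilon n}}$, and every arithmetic circuit for $H_1$, with
divisions and arbitrary complex constants, has at least $2^{\varepsilon n}$
gates.
\end{theorem}

{\it Proof}\/.
Let $N=2^{2^k}$.
On a word of length $k$, a fixed Turing machine prints the operator
$\pd{1}-x_1^N$ in space $O(2^k)$.
Theorem \ref{th:main} gives a holonomic ideal of rank one in at most $C'k$
variables.
We take $k=\lfloor n/C'\rfloor$ and add dummy variables to reach $n$.

By (\ref{eq:main}), $R_n/R_nI$ has a basis $u$ with $\pd{1}u=x_1^Nu$.
Any basis is $gu$ for a nonzero rational function $g$, and then
$$ H_1=x_1^N+\frac{1}{g}\frac{\partial g}{\partial x_1}. $$
For a rational function, let $\deg_1$ be the degree of the numerator in $x_1$
minus that of the denominator.
The second term has $\deg_1<0$, so $\deg_1H_1=N$.

The function $\deg_1$ is additive on products, and its value on a sum is at
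most its maximum on the terms.
If an $m\times m$ polynomial matrix has entries of degree at most $\delta$,
then the entries of its inverse have $\deg_1\leq(m-1)\delta$ by Cramer's rule.
So the size of a factored form of $H_1$ is at least $N$.
In a circuit, write every intermediate value as a quotient of polynomials.
A gate at most doubles the largest degree of the numerators and denominators
obtained so far.
So there are at least $\log_2N=2^k$ gates.
\QED

\begin{remark}\rm
For every monomial order, the reduced Gr\"obner basis of this ideal $R_nI$
contains $\pd{1}-H_1$, where $F=1$.
Thus the singly exponential degree bound considered in \cite{al} fails for
reduced Gr\"obner bases in $R_n$, even in rank one.
\end{remark}

Theorem \ref{th:main} also has a positive consequence.
If dummy variables are admitted, the first step of the HGD, which leads from
the density to a system for its integral, can be done in polynomial time for
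rapidly decreasing densities.
We make no claim that the resulting rank is small.

\begin{corollary}\label{cor:integral}
Given generators with integer coefficients of a holonomic ideal $J$ in the
variables $(t_1,\ldots,t_m,\theta_1,\ldots,\theta_\ell)$, we can compute in
polynomial time quadratic generators of an ideal $I$ of finite rank in
variables $(\theta,z)$, with the following property.
Let $\Omega\subset{\bf R}^\ell$ be open, and let $f$ be a smooth solution of
$J$ on ${\bf R}^m\times\Omega$.
Suppose that $f$ and all its derivatives decrease rapidly in $t$, locally
uniformly in $\theta$.
Then $\int f(t,\theta)\,dt$ is the restriction to $z=z^*$ of a solution of $I$.
\end{corollary}

{\it Proof}\/.
We use the elimination argument of Zeilberger \cite{zeilberger}.
Fix $i$.
The operators $\theta_1,\ldots,\theta_\ell,\pd{t_1},\ldots,\pd{t_m},
\pd{\theta_i}$ generate a subalgebra whose growth has degree $m+\ell+1$.
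Since $J$ is holonomic, it contains a nonzero element of this subalgebra.
A Gr\"obner basis for an elimination order contains such an element too, so
there is one of degree at most $\Delta$.
By task (b) in the proof of Theorem \ref{th:upper}, we can print a nonzero
element of $J$ of the form
$L=\sum_\gamma\pd{t}^\gamma L_\gamma(\theta,\pd{\theta_i})$ in exponential
space.
Choose $\gamma$ with $L_\gamma\neq0$ and $|\gamma|$ minimal.
Integration by parts gives
$$ 0=\int t^\gamma Lf\,dt=(-1)^{|\gamma|}\gamma!\,L_\gamma\int f\,dt . $$
Doing this for every $i$, we print in exponential space a system of finite
rank for the integral.
We apply Theorem \ref{th:main} to the machine which prints it, taking the
generators of $J$ as the word $w$.
\QED

\section{Conclusion and Open Problems}

Up to dummy variables and gauge transformations, a short list of operators of
finite rank carries the same information as a program which prints a Pfaffian
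system in exponential space.
On inputs of length polynomial in $n$, the conversion can be done in space
$2^{O(n)}$, and it needs space $2^{\varepsilon n}$ infinitely often, even for
quadratic holonomic ideals of rank one.
The compact factored form of the Fisher--Bingham system is therefore not
explained by its small rank and the low degree of its generators alone.
We leave two problems open.
\begin{enumerate}
\item Find a condition on the generators, checkable in polynomial time and
satisfied by the Fisher--Bingham system, which guarantees a factored form of
polynomial size.
\item Corollary \ref{cor:integral} gives some system for the integral, not
the integration module itself.
Can a presentation of the integration module of a holonomic ideal be printed
in exponential space?
By Theorem \ref{th:main}, it could then be constructed in polynomial time up
to dummy variables.
\end{enumerate}

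\appendix
\section{Proof of Lemma \ref{lem:counter}}

Put $s=2^k+|w|$.
All constants below depend only on ${\cal T}$.
Under the hypothesis of the lemma, ${\cal T}$ halts after $2^{O(s)}$ steps,
because it cannot repeat a configuration.
In particular, the length of its output, and hence every integer in the
output, is at most $2^{O(s)}$.

{\it The simulation}\/.
We use the simulation of \cite{fmr}.
For the input tape and each work tape, the parts to the left and to the right
of the head are stored in two counters as integers in a fixed base.
A step of ${\cal T}$ amounts to a bounded number of multiplications and
divisions with remainder by the base, and additions of a digit.
These are loops with one auxiliary counter.
Thus a fixed counter program simulates each step of ${\cal T}$ in $2^{O(s)}$
steps.
The word $w$ is loaded by one multiplication and one addition for each
letter, which takes $O(|w|+1)$ states.
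The counter $1$, which holds $j$, is not used here.

{\it The output}\/.
We reserve counters for $\mu$, for $\nu$ and for each of the $2\ell+3$
integers of a record.
Those for $i,b,\alpha,\beta$ are the distinguished counters
$\rho,b,\alpha,\beta$.
One more counter points to the field which is being printed.
When ${\cal T}$ prints a separator, we increment the pointer.
When it prints a unary digit, we increment the counter selected by the pointer.
The selection is a chain of $O(\ell)$ tests which move the pointer into an
auxiliary counter, followed by a common loop which restores it.
This routine is called from a bounded number of places, so it takes $O(\ell)$
states.

{\it The emission}\/.
After $\mu$ and $\nu$ have been read, we compare $j$ with $\nu$, restoring
both counters afterwards.
If $j\geq\nu$, we put $\mu+j$ into the row counter, pass through $q_+$ and
halt.
At this time $b,\alpha,\beta$ are zero, so the emitted term is $+1$.
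If $j<\nu$, we continue the simulation.
At the end of each record, we compare its column index with $j$.
If they agree, we pass once through $q_+$ or $q_-$, according to the sign.
In either case we then clear the fields and reset the pointer.
The states $q_\pm$ carry a test of a counter which is always zero, and the
place of return is kept in a further counter.
The machine halts when ${\cal T}$ does.

Altogether there are $O(\ell)$ counters and $O(|w|+\ell)$ states, and the
emitted terms are as required.
For $j<\nu$, the number of steps and the contents of all counters are at most
$\ell\cdot2^{O(s)}$.
This is less than $2^{2^\kappa}$ for $\kappa=k+|w|+\ell+C''$ with a suitable
constant $C''$.
\QED

\end{document}
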